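# Posterior inconsistency in the supremum $L_1$ norm for conditional densities induced by Dirichlet mixtures of normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Blasi and Walker (2016) proved posterior contraction in the supremum $L_1$ norm for a partition prior on conditional densities. We show that not even consistency extends to a standard smooth alternative: the joint Dirichlet process mixture of normals with a fixed normal–inverse-Wishart base measure. Let the covariate density on $[0,1]$ be piecewise Lipschitz and bounded away from zero. Let the true conditional density be Hellinger–Lipschitz in the covariate, with smoothness above one and exponentially decaying tails in the response. Then the posterior contracts at a polynomial rate in the expected $L_1$ norm. Yet it is inconsistent in the supremum $L_1$ norm whenever the truth fails to be a finite normal mixture at an endpoint or at a jump of the covariate density. A uniform covariate with an independent logistic response is an example. If the truth at such a point has no Gaussian minorant, as for a positive response, the predictive density at that fixed point is inconsistent too.

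**Key words and phrases:** Conditional density estimation, Dirichlet process mixture, Inverse-Wishart prior, Posterior inconsistency.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with density $p_0(x,y)=q(x)f_0(y|x)$ on $[0,1]\times\mathbb R$. The error of a conditional density $f$ can be measured in the expected or in the supremum $L_1$ norm,
$$\int_0^1\|f(\cdot|x)-f_0(\cdot|x)\|_1\,q(x)\,dx,\qquad \sup_{x\in[0,1]}\|f(\cdot|x)-f_0(\cdot|x)\|_1 .$$
De Blasi and Walker (2016) pointed out that the first loss gives no guarantee at a covariate value chosen by the user. They obtained polynomial contraction rates in the second, for $q$ bounded away from zero and regular $f_0$, with a prior that assigns independent densities to shrinking bins. They suggested that strong dependence across covariate values may be harmful, but left smooth dependence untreated. It is therefore natural to ask whether their theorem extends, perhaps with slower rates, to the smooth priors in common use.

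We give a negative answer for the mixture model of Müller et al. (1996), with fixed hyperparameters. The joint density is
$$p=\sum_{k\ge1}w_k\phi_{\theta_k},\qquad w_k=V_k\prod_{l<k}(1-V_l),\qquad V_k\overset{\rm iid}\sim{\rm Beta}(1,\alpha),\quad \theta_k\overset{\rm iid}\sim G, \tag{1}$$
where the two sequences are independent and $\phi_\theta$ is the bivariate normal density with mean and covariance $\theta=(\mu,\Sigma)$. The induced conditional density is
$$f(y|x)=p(x,y)/m(x),\qquad m(x)=\int p(x,y)\,dy. \tag{2}$$

Under the conditions of Section 2, the posterior is consistent in the first loss. It is inconsistent in the second whenever $f_0(\cdot|x^*)$ is not a finite normal mixture at some jump $x^*$ of $q$. Here $q$ is extended by zero outside $[0,1]$. Thus the assumption that $q$ is bounded away from zero, which ensures enough data near every covariate value, also creates jumps at both endpoints. The failure occurs even when $f_0$ is analytic and free of $x$.

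The mechanism is as follows. Under an inverse-Wishart base measure, a component of width $s$ costs about $s^{-2}$ in log prior probability. Blurring a jump of $q$ over a distance $s$ costs about $ns$ in log likelihood. These balance at $s=n^{-1/3}$, where a single component uses a fixed fraction of the total budget. The jump must then be built from a bounded number of narrow components, and each is normal in the response.

Two ingredients make this rigorous. The first is a lower bound $\exp(-Cn^{2/3})$ on the marginal likelihood ratio. It must have no logarithmic factor, since otherwise the number of narrow components could diverge. The second is a rigidity result showing that the wider components, however numerous, cannot cancel the distortion.

Most earlier theory concerns integrated losses; see Norets and Pati (2017), Li et al. (2021) and Norets and Stenborg Petterson (2026). Xiang and Walker (2013) treat a supremum loss under fixed design, and Castillo (2014) and Hoffmann et al. (2015) study sup-norm contraction in other models. For joint mixtures, Hannah et al. (2011) study weak consistency and the regression mean. Canale and De Blasi (2017) prove $L_1$ consistency of (1), and note that paying for each small covariance separately slows their upper bounds on rates. Miller and Harrison (2014) prove inconsistency for a different target, the number of components.

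The closest earlier work is Wade et al. (2014); see also Wade et al. (2023). They find that the covariate likelihood can dominate the clustering and degrade prediction as the number of covariates increases. We show that with a single covariate the damage can persist as $n\to\infty$. We know of no earlier proof that a standard density regression prior is consistent in one of the two norms and inconsistent in the other.

Section 2 states the results and Section 3 proves the two theorems. Section 4 gives examples and limitations. The marginal likelihood bound and the expected $L_1$ rate are proved in the Appendix.

**Notation and conventions.** The prior $\Pi$ and the posterior are regarded as laws of $(w_k,\theta_k)_{k\ge1}$. We write $P_0,E_0$ for probability and expectation under $p_0$, and $E_p$ for expectation under $p$. Posterior limits are in $P_0$-probability. For a scalar $h$, $\phi_h$ is the $N(0,h^2)$ density. For nonnegative functions, $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$, and for a density $g$ we put $g(B)=\int_Bg$. The symbol $\lesssim$ denotes inequality up to a constant. A density has a *Gaussian minorant* if it is at least $ce^{-y^2/c}$ almost everywhere for some $c>0$.

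## 2 Main result

### 2.1 Posterior inconsistency theorems

We assume that, for some $L\ge1$ and $\beta>1$, and all $x,x'\in[0,1]$:

- **(a1)** $H(f_0(\cdot|x),f_0(\cdot|x'))\le L|x-x'|$.
- **(a2)** $H(f_0(\cdot|x),f_0(\cdot|x)*\phi_h)\le Lh^\beta$ for $0<h\le1$.
- **(a3)** $f_0(y|x)\le Le^{-|y|/L}$ for all $y$.

Condition (a1) follows from the Kullback–Leibler condition (5) of De Blasi and Walker (2016). Section 4.1 gives a simple criterion for (a2). For the design we assume:

- **(a4)** $\inf_{[0,1]}q>0$ and $q=\sum_ic_iq_i$, a finite or countable sum with $c_i>0$ and $\sum_i\sqrt{c_i}<\infty$. Each $q_i$ vanishes outside an interval $J_i\subset[0,1]$, and on $J_i$ the function $\sqrt{q_i}$ is 1-Lipschitz with values in $[0,1]$.

This covers every piecewise Lipschitz density bounded away from zero. The series converges uniformly, so $q$ has one-sided limits. We call $x^*$ a *jump point* if $q(x^*+)\neq q(x^*-)$. Both $0$ and $1$ are jump points.

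Finally, $\alpha>0$ and $G$ are fixed and satisfy:

- **(b1)** $\int\exp(\lambda_0\operatorname{tr}\Sigma^{-1})\,dG<\infty$ for some $\lambda_0>0$.
- **(b2)** $G$ has a Lebesgue density which, on $\{\Sigma\le2I\}$, is at least $c_0\exp\{-C_0(1+|\mu|^2)\operatorname{tr}\Sigma^{-1}\}$ for some $c_0,C_0>0$.

**Theorem 2.1.** *Assume (a1)–(a4) and (b1)–(b2), and let $x^*$ be a jump point. There is an integer $K$, depending only on $\alpha,G,q,x^*,L,\beta$, with the following property. If $f_0(\cdot|x^*)$ is not a mixture of at most $K$ normal densities, then for some $\delta>0$*
$$\Pi\Big(\sup_{x\in[0,1],\ |x-x^*|\le n^{-1/3}}\|f(\cdot|x)-f_0(\cdot|x)\|_1>\delta\ \Big|\ Z_{1:n}\Big)\to1 .$$

The second theorem concerns a single covariate value and the predictive density $f_n(y|x^*)=\int f(y|x^*)\,d\Pi(\cdot|Z_{1:n})$.

**Theorem 2.2.** *Assume (a1)–(a4) and (b1)–(b2), and let $x^*$ be a jump point. There is $c>0$, depending only on $\alpha,G,q,x^*,L,\beta$, such that*
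$$\Pi\big(f(y|x^*)\ge ce^{-y^2/c}\text{ for all }y\ \big|\ Z_{1:n}\big)\to1 .$$
*If $f_0(\cdot|x^*)$ has no Gaussian minorant, then for some $\delta>0$*
$$\Pi\big(\|f(\cdot|x^*)-f_0(\cdot|x^*)\|_1>\delta\mid Z_{1:n}\big)\to1,\qquad P_0\big(\|f_n(\cdot|x^*)-f_0(\cdot|x^*)\|_1>\delta\big)\to1 .$$

### 2.2 Prior specification

Let $\Sigma$ have any nondegenerate inverse-Wishart law. Let $\mu$ be either nondegenerate normal and independent of $\Sigma$, or conditionally $N(\mu_0,\Sigma/\kappa_0)$. Then (b1) holds because the Wishart moment generating function is finite near zero.

In both cases the density of $G$ is a negative power of $\det\Sigma$ times $e^{-\Xi}$, where
$$\Xi\lesssim(1+|\mu|^2)(1+\operatorname{tr}\Sigma^{-1}).$$
On $\{\Sigma\le2I\}$ we have $\det\Sigma\le4$ and $\operatorname{tr}\Sigma^{-1}\ge1$, which gives (b2). Hence the theorems apply to every fixed choice of these hyperparameters.

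### 2.3 Convergence in the expected $L_1$ norm

**Proposition 2.1.** *Under (a1)–(a4) and (b1)–(b2),*
$$\Pi\Big(\int_0^1\|f(\cdot|x)-f_0(\cdot|x)\|_1\,q(x)\,dx>n^{-1/12}\log n\ \Big|\ Z_{1:n}\Big)\to0 .$$

We have not tried to optimize the exponent.

## 3 Proofs

Fix a jump point $x^*$, and put $g=f_0(\cdot|x^*)$ and $s=n^{-1/3}$. Unless stated otherwise, constants depend only on $\alpha,G,q,x^*,L,\beta$. Let
$$R_n(p)=\prod_{i\le n}\frac{p(Z_i)}{p_0(Z_i)},\qquad D_n=\int R_n\,d\Pi .$$

**Proposition 3.1.** *For some $C_1>0$, $P_0(D_n\ge e^{-C_1n^{2/3}})\to1$.*

The proof is in the Appendix. We use the bound as in Ghosal et al. (2000) and Castillo (2008). Call events $\mathcal E_n$ *negligible* if there are tests $\psi_n$, possibly zero, such that
$$E_0\psi_n\to0,\qquad \int_{\mathcal E_n}E_p(1-\psi_n)\,d\Pi=O\big(e^{-3C_1n^{2/3}}\big). \tag{3}$$
By Fubini's theorem, the integral in (3) bounds $E_0[(1-\psi_n)\int_{\mathcal E_n}R_n\,d\Pi]$. Proposition 3.1 therefore gives $\Pi(\mathcal E_n|Z_{1:n})\to0$. Finite unions of negligible events are negligible.

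We first truncate the stick-breaking series, as in Shen et al. (2013). Let $k_n=\lceil A_1n^{2/3}\rceil$ and
$$\mathcal S_n=\Big\{\sum_{k\le k_n}\operatorname{tr}\Sigma_k^{-1}\le A_2n^{2/3},\quad \sum_{k>k_n}w_k(1+\operatorname{tr}\Sigma_k^{-1})\le\frac1n\Big\}.$$
Two applications of Markov's inequality give
$$\Pi(\mathcal S_n^c)\le e^{-\lambda_0A_2n^{2/3}}\Big(\int e^{\lambda_0\operatorname{tr}\Sigma^{-1}}dG\Big)^{k_n}+Cn\Big(\frac\alpha{1+\alpha}\Big)^{k_n}.$$
Choosing first $A_1$ and then $A_2$ large makes $\mathcal S_n^c$ negligible.

We now magnify the covariate axis around $x^*$. A *normal term* is a positive multiple of a bivariate normal density in $(t,y)$. It can be written
$$P_k(t,y)=\omega_k\gamma_k(y)\exp\{t\ell_k(y)-\rho_kt^2/2\},\qquad \ell_k(y)=\lambda_k+\kappa_k\frac{y-\nu_k}{\tau_k}, \tag{4}$$
where $\omega_k,\rho_k>0$ and $\gamma_k$ is the $N(\nu_k,\tau_k^2)$ density. Put $P_k(t,B)=\int_BP_k(t,y)\,dy$. Then
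$$P_k(t,\mathbb R)=\omega_k\exp\{\lambda_kt-(\rho_k-\kappa_k^2)t^2/2\}, \tag{5}$$
so integrability in $t$ forces $\kappa_k^2<\rho_k$. For a finite sum $P=\sum_kP_k$, put $M(t)=P(t,\mathbb R)$.

**Proposition 3.2.** *There is a constant $A\ge1$ such that, for every finite family $\mathcal B$ of Borel sets $B$ with $g(B)\ge1/2$, the following holds outside a negligible event. We have*
$$p(x^*+st,y)=P(t,y)+r(t,y),\qquad r\ge0,\qquad \sup_t\int r(t,y)\,dy\le1/n,$$
*where $P$ is a finite sum of normal terms satisfying, for all $B\in\mathcal B$,*
$$\sum_k\rho_k\le A,\qquad \sup_{|t|\le1}M(t)\le A,\qquad \max_k\rho_kP_k(0,B)\ge1/A. \tag{6}$$

*Proof.* Work on $\mathcal S_n$ and take $P_k(t,y)=w_k\phi_{\theta_k}(x^*+st,y)$ for $k\le k_n$. Then $\rho_k=s^2(\Sigma_k^{-1})_{11}$, so $\sum_k\rho_k\le A_2$. The first marginal of $\phi_\theta$ is at most $(\operatorname{tr}\Sigma^{-1})^{1/2}$, which gives the bound on $r$.

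*Step 1: the mixture reproduces the jump.* Let
$$\Delta=|q(x^*+)-q(x^*-)|,\qquad Q=\sup q+\Delta,\qquad \epsilon=\Delta/32,\qquad T=\max(1,48QC_1/\epsilon^2).$$
For $j=-2,-1,0,1$ let $I_j=[jT,(j+1)T]$. Let $q^{(j)}$ be $q(x^*-)$ for $j<0$ and $q(x^*+)$ otherwise.

Fix $j$ and $B\in\mathcal B\cup\{\mathbb R\}$, and let $N$ count the observations in $(x^*+sI_j)\times B$. Under $p$, it is binomial with mean $Tn^{2/3}a$, where
$$a=T^{-1}\int_{I_j}\int_Bp(x^*+st,y)\,dy\,dt .$$
For $p=p_0$, (a1) gives $a\to a^*:=q^{(j)}g(B)$. By Chebyshev's inequality, the test that rejects when $|N/(Tn^{2/3})-a^*|>\epsilon/2$ has level tending to zero.

Suppose $|a-a^*|>\epsilon$. By stochastic monotonicity, the acceptance probability is bounded by a one-sided binomial tail at $a=a^*\pm\epsilon\le Q$. Bernstein's inequality bounds this by
$$\exp\{-Tn^{2/3}\epsilon^2/(16Q)\}\le e^{-3C_1n^{2/3}} .$$
Hence, outside a negligible event and for large $n$, the averages $a_j(B)=T^{-1}\int_{I_j}P(t,B)\,dt$ satisfy
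$$|a_j(B)-q^{(j)}g(B)|\le\Delta/16,\qquad -2\le j\le1,\quad B\in\mathcal B\cup\{\mathbb R\}. \tag{7}$$
In particular $a_j(\mathbb R)\le Q$. Note that $T$ does not depend on $\mathcal B$.

*Step 2: the upper bound.* From (4),
$$P_k(t+v,y)\,P_k(t-v,y)=e^{-\rho_kv^2}P_k(t,y)^2. \tag{8}$$
The inequality of arithmetic and geometric means then gives
$$P_k(t+v,y)+P_k(t-v,y)\ge2e^{-\rho_kv^2/2}P_k(t,y)\ge(2-\rho_kv^2)P_k(t,y). \tag{9}$$
Integrate the first inequality over $y\in\mathbb R$ and $v\in[0,1]$, and sum over $k$. For $|t|\le1$ this yields
$$2e^{-A_2/2}M(t)\le\int_{-2T}^{2T}M\le4TQ .$$

*Step 3: one term is both narrow and tall.* Take $j=0$ if $q(x^*+)>q(x^*-)$ and $j=-1$ otherwise. For $B\in\mathcal B$, (7) and (9) with $v=T$ give
$$\frac\Delta4\le2a_j(B)-a_{j-1}(B)-a_{j+1}(B)\le T^2\sum_k\rho_kb_k,\qquad b_k=\frac1T\int_{I_j}P_k(t,B)\,dt .$$
Let $d_k=T^{-1}\int_{I_j}P_k(2t,\mathbb R)\,dt$, so that $\sum_kd_k\le Q$. By (8) with $v=t$ and the Cauchy–Schwarz inequality,
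$$b_k\le e^{A_2T^2/2}\{P_k(0,B)\,d_k\}^{1/2}.$$
Since $\sum_k(\rho_kd_k)^{1/2}\le(A_2Q)^{1/2}$, we obtain
$$\Delta/4\le T^2e^{A_2T^2/2}(A_2Q)^{1/2}\max_k\{\rho_kP_k(0,B)\}^{1/2}.$$
Thus (6) holds with a constant $A$ free of $\mathcal B$. □

The next result is deterministic, and places no bound on the number of terms. Its proof isolates the terms of extreme precision, an idea from the identifiability argument of Teicher (1963). Here we must also allow for a diverging number of terms and for terms that degenerate.

**Proposition 3.3.** *Let $\mathcal P_A$ be the set of finite sums of normal terms that satisfy (6) with $B=\mathbb R$. Let $g$ be any probability density, and let $I$ be $[0,1]$ or $[-1,0]$. If*
$$\inf_{P\in\mathcal P_A}\ \sup_{t\in I}\|P(t,\cdot)-M(t)g\|_1=0,$$
*then $g$ is a mixture of at most $A^3$ normal densities.*

*Proof.* Take a minimizing sequence $P^{(n)}$, and give its parameters a second subscript $n$.

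*Step 1: passage to the imaginary axis.* Formula (4) extends to complex $\zeta=t+iu$, with
$$|P_k(\zeta,y)|=e^{\rho_ku^2/2}P_k(t,y).$$
Put $E_n(\zeta,y)=P^{(n)}(\zeta,y)-g(y)\int P^{(n)}(\zeta,y')\,dy'$. Then $\|E_n(\zeta,\cdot)\|_1\le2Ae^{Au^2/2}$ on the strip $|t|<1$.

Fix a real $u$, and choose measurable $b_n$ with $|b_n|\le1$ and $\int b_n(y)E_n(iu,y)\,dy=\|E_n(iu,\cdot)\|_1$. The functions $\zeta\mapsto\int b_n(y)E_n(\zeta,y)\,dy$ are holomorphic and locally uniformly bounded on the strip. They tend to zero on $I$, so by Vitali's theorem they tend to zero throughout the strip. Therefore
$$\|E_n(iu,\cdot)\|_1\to0\qquad\text{for every }u\in\mathbb R. \tag{10}$$

*Step 2: the narrowest surviving terms.* Order the terms by decreasing $\rho_{k,n}$, padding the list with $\omega_{k,n}=\rho_{k,n}=0$. Then $\rho_{k,n}\le A/k$ and $\sum_k\omega_{k,n}\le A$. Along a subsequence, $\omega_{k,n}\to\omega_k$ and $\rho_{k,n}\to\rho_k$ for every $k$.

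An index attaining the maximum in (6) has $\rho_{k,n}\ge A^{-2}$, and so is at most $A^3$. Hence $\omega_k\rho_k\ge1/A$ for some $k$. Define
$$\rho^*=\max\{\rho_k:\omega_k>0\}\ge A^{-2},\qquad S=\{k:\omega_k>0,\ \rho_k=\rho^*\}.$$
Then $1\le|S|\le A^3$.

Indices $k\ge2A/\rho^*$ have $\rho_{k,n}\le\rho^*/2$ for all $n$. Each of the finitely many other indices outside $S$ has $\omega_k=0$ or $\rho_k<\rho^*$. So there is $\eta>0$ such that, for every $u$,
$$\limsup_n\sum_{k\notin S}\omega_{k,n}e^{(\rho_{k,n}-\rho^*)u^2/2}\le Ae^{-\eta u^2}.$$
Put
$$W_n(u,y)=\sum_{k\in S}\omega_k\gamma_{k,n}(y)e^{iu\ell_{k,n}(y)},\qquad \overline W_n(u)=\int W_n(u,y)\,dy .$$
Multiplying (10) by $e^{-\rho^*u^2/2}$ gives
$$\limsup_n\|W_n(u,\cdot)-\overline W_n(u)g\|_1\le2Ae^{-\eta u^2}. \tag{11}$$
The norm on the left is at most $2A$ for all $n$ and $u$.

*Step 3: these terms do not degenerate.* Fix $j\in S$ and $U>0$. Multiply $W_n(u,y)$ by $e^{-iu\ell_{j,n}(y)}\phi_U(u)$ and integrate over $u$. The result is
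$$\sum_{k\in S}\omega_k\gamma_{k,n}(y)\exp\{-U^2(\ell_{k,n}(y)-\ell_{j,n}(y))^2/2\}\ \ge\ \omega_j\gamma_{j,n}(y).$$
The same operation applied to $\overline W_n(u)g(y)$ gives a number of modulus at most $Ag(y)$. By (11) and the reverse Fatou lemma,
$$\limsup_n\int(\omega_j\gamma_{j,n}-Ag)_+\,dy\le2A(1+2\eta U^2)^{-1/2}.$$
Letting $U\to\infty$ shows that $\omega_j\gamma_{j,n}(B)\le Ag(B)+o(1)$, uniformly over Borel sets $B$. Thus $\gamma_{j,n}$ can neither lose mass to infinity nor concentrate on shrinking intervals. It follows that $(\nu_{j,n},\tau_{j,n})$ stays in a compact subset of $\mathbb R\times(0,\infty)$.

By (5) and (6), we also have $\kappa_{j,n}^2\le A$ and $\omega_{j,n}e^{|\lambda_{j,n}|}\le Ae^{A/2}$. Along a further subsequence, all parameters of the terms in $S$ therefore converge. Dropping $n$ to denote limits, (11) becomes
$$\|W(u,\cdot)-\overline W(u)g\|_1\le2Ae^{-\eta u^2},\qquad \overline W(u)=\sum_{k\in S}\omega_ke^{iu\lambda_k-\kappa_k^2u^2/2}. \tag{12}$$

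*Step 4: identification of $g$.* Apply the averaging of Step 3 to the function inside the norm in (12). The $L_1$ norm of the average tends to zero as $U\to\infty$. The average also converges for each $y$, so by Fatou's lemma its limit vanishes almost everywhere:
$$\sum_{k\in S}\omega_k\gamma_k(y)\mathbb 1\{\ell_k(y)=\ell_j(y)\}=g(y)\sum_{k\in S}\omega_k\mathbb 1\{\kappa_k=0,\ \lambda_k=\ell_j(y)\}.$$
The left side is everywhere positive. If $\kappa_j\neq0$, the right side vanishes for all but finitely many $y$. Hence $\kappa_j=0$. With $S'=\{k\in S:\kappa_k=0,\ \lambda_k=\lambda_j\}$, the identity becomes
$$g=\sum_{k\in S'}\omega_k\gamma_k\Big/\sum_{k\in S'}\omega_k\qquad\text{almost everywhere.}\qquad\square$$

*Proof of Theorem 2.1.* Take $A$ from Proposition 3.2 and $K=\lfloor A^3\rfloor$. Choose $I$ so that $x^*+sI\subset[0,1]$ for large $n$. If $g$ is not a mixture of at most $K$ normal densities, the infimum in Proposition 3.3 is at least some $\delta_0>0$, which may depend on $g$.

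On the event of Proposition 3.2 with $\mathcal B=\{\mathbb R\}$, we have $m(x^*+st)\le A+1$ for $t\in I$. Hence
$$\sup_{t\in I}\|f(\cdot|x^*+st)-g\|_1\ge\frac{\delta_0-2/n}{A+1}.$$
By (a1), $\|f_0(\cdot|x^*+st)-g\|_1\le2Ls$ on $I$. The claim follows with $\delta=\delta_0/(2A+2)$. □

*Proof of Theorem 2.2.* With the same $K$, let $R=6K+4$, and divide $\mathbb R$ into $R$ intervals of $g$-mass $1/R$. By (a3), the bounded intervals have length at least $1/(RL)$ and lie in $[-y_0,y_0]$, where $y_0=L\log(L^2R)$. Let $\mathcal B$ consist of the unions of at least $R/2$ bounded intervals, and work on the event of Proposition 3.2.

At most $K$ terms have $\rho_k\ge A^{-2}$. For each of them, delete the interval containing $\nu_k$ and its neighbors. Delete also the two unbounded intervals. At least $R/2$ intervals remain, so their union $B$ belongs to $\mathcal B$. By (6), some $k$ has $\rho_k\omega_k\gamma_k(B)\ge1/A$, and consequently
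$$\rho_k\ge A^{-2},\qquad \omega_k\ge A^{-2},\qquad \gamma_k(B)\ge A^{-3}.$$

The first inequality implies $\operatorname{dist}(\nu_k,B)\ge1/(RL)$. Chebyshev's inequality then gives $\tau_k\ge A^{-3/2}/(RL)$. Since $B\subset[-y_0,y_0]$, we also get $\tau_k\le2y_0A^3$ and $|\nu_k|\le y_0+A^{3/2}\tau_k$. Therefore, for a constant $c>0$,
$$f(y|x^*)\ge\frac{\omega_k\gamma_k(y)}{A+1}\ge ce^{-y^2/c}\qquad\text{for all }y .$$

This proves the first claim. It also shows that $f_n(y|x^*)\ge\frac c2e^{-y^2/c}$ for all $y$, with $P_0$-probability tending to one. If $g$ has no Gaussian minorant, then $\int(\frac c2e^{-y^2/c}-g)_+\,dy>0$, and any smaller positive $\delta$ gives the other claims. □

**Remark.** The predictive density is often computed as the ratio of the posterior means of $p(x^*,y)$ and $m(x^*)$. Theorem 2.2 holds for this version too. Indeed, $m(x^*)^2\le\sum_kw_k\operatorname{tr}\Sigma_k^{-1}$ has finite prior mean. By Cauchy–Schwarz, inserting $m(x^*)$ in the integral in (3) leaves a bound $O(e^{-3C_1n^{2/3}/2})$. The negligible event thus contributes $o_{P_0}(1)$ to the posterior mean of $m(x^*)$. Off that event, $m(x^*)\le A+1$ and $p(x^*,y)\ge ce^{-y^2/c}$.

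## 4 Discussion

### 4.1 Conditional densities covered by the theorems

A twice continuously differentiable density $g$ with $\int(g'')^2/g<\infty$ satisfies (a2) with $\beta=2$. To see this, let $g_t=g*\phi_{\sqrt t}$. The heat equation gives $\partial_t\sqrt{g_t}=g_t''/(4\sqrt{g_t})$, and Cauchy–Schwarz gives $\int(g_t'')^2/g_t\le\int(g'')^2/g$. Integrating over $0<t\le h^2$,
$$H(g,g*\phi_h)\le\frac{h^2}4\Big(\int\frac{(g'')^2}g\Big)^{1/2}.$$
In the following examples, $X$ is uniform and $Y$ is independent of $X$, with density $g$.

**Example 1.** Let $g$ be logistic. Each derivative of $g$ is bounded by a multiple of $g$, so our assumptions hold, as do those under which De Blasi and Walker (2016) obtain polynomial rates. Its exponential tails prevent $g$ from being a finite normal mixture. Hence the posterior under (1)–(2) is inconsistent in the supremum $L_1$ norm.

**Example 2.** Let $g$ be a gamma density with shape greater than 4. By Theorem 2.2, the predictive probability of a negative response at $x=0$ exceeds a positive constant with probability tending to one. No negative response is ever observed.

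**Example 3.** Let $g$ be a finite mixture of unit-variance normal densities with distinct means in $[-1,1]$ and positive weights. By convexity $\int(g'')^2/g\le2$. Thus (a1)–(a3) hold with constants common to all such mixtures, and a single $K$ serves for them all. Finite normal mixtures are identifiable (Teicher, 1963). So every such $g$ with more than $K$ components gives inconsistency in the supremum $L_1$ norm.

### 4.2 Covariate distribution

Trimming the endpoints does not in general restore consistency. Enumerate the rationals in $(0,1)$ as $x_1,x_2,\dots$ and take
$$q\propto\mathbb 1_{[0,1]}+\sum_{i\ge1}4^{-i}\mathbb 1_{[x_i,1]}.$$
This density satisfies (a4) and is monotone on $[0,1]$. With the response of Example 1, supremum $L_1$ consistency fails on every nondegenerate subinterval. With that of Example 2, the predictive density is inconsistent at every rational in $[0,1]$. Proposition 2.1 holds in both cases.

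### 4.3 Scope of the results

Theorem 2.1 gives a necessary condition for consistency. We do not claim that the posterior is consistent for normal mixtures with few components, and we make no claim at a fixed continuity point of $q$.

The proof uses the joint likelihood, component-specific covariances and condition (b1). It does not cover a common covariance, a hyperprior that lets the inverse-Wishart scale matrix approach zero, or priors placed directly on conditional densities. It does show that no extension of the theorem of De Blasi and Walker can rest only on regularity of the truth, a design density bounded below, and polynomial contraction in the expected norm.

## Appendix

Let $F(r)=r-1-\log r+\{\log_+(1/r)\}^2$. For nonnegative integrable $u,v$, define
$$\mathcal D(u,v)=\int uF(v/u),$$
where the integrand is $v$ at points with $u=0$. Since $F$ is convex, $\mathcal D$ is positively homogeneous and subadditive in the pair $(u,v)$. We use two elementary bounds:
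$$(\log r)^2\le4F(r),\qquad F(r)\lesssim\{1+\log_+(1/r)\}^2(\sqrt r-1)^2. \tag{13}$$
The first is immediate for $r\le1$, and follows from $\log r\le2(\sqrt r-1)$ for $r>1$. For the second, treat $r<1/e$ and $r\ge1/e$ separately.

The first lemma combines local moment matching (Ghosal and van der Vaart, 2007) with a truncation of the likelihood ratio in the manner of Wong and Shen (1995).

**Lemma A.1.** *Fix $\eta,\Lambda>0$. Let $u(t,y)=a(t)g(y|t)$, where $g$ satisfies (a1)–(a3), and $a:\mathbb R\to[0,1]$ vanishes off $[0,1]$ and has a $\Lambda$-Lipschitz square root on $\mathbb R$. For each $h\in(0,1]$ there is a positive combination $v$ of at most $Ch^{-1-1/\beta-\eta}$ normal densities, with $|\mu|\le C\log(e/h)$ and diagonal covariances $h^2I\le\Sigma\le I$, such that*
$$\mathcal D(u,v)\le Ch^2\log^4(e/h).$$
*Here $C$ depends only on $L,\beta,\eta,\Lambda$. For $h=1$ the Lipschitz condition on $\sqrt a$ can be dropped.*

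*Proof.* For $h=1$, take the standard bivariate normal density and use (13) and (a3).

In general, let $h'=h^{1/\beta}$, and let $\tilde u$ be the convolution of $u$ with $\phi_h(t)\phi_{h'}(y)$. By (a2), convolution in $y$ moves $u$ by at most $Lh$ in Hellinger distance. The map $t\mapsto\sqrt{u(t,\cdot)}$ is $(L+\Lambda)$-Lipschitz into $L_2$ and vanishes off $[0,1]$. Therefore
$$H^2(u,u(\cdot-b,\cdot))\le2(L+\Lambda)^2b^2 .$$
By convexity of $H^2$, convolution in $t$ also moves $u$ by $O(h)$. Since convolution contracts $H$, we get $H(u,\tilde u)\lesssim h$.

Next we discretize the mixing measure $u$. Restrict it to $|y|\le R=C\log(e/h)$, which loses mass at most $h^2$ for large $C$. Put $\epsilon=h^{\eta/3}$, and divide $[0,1]\times[-R,R]$ into $O(h^{-1-1/\beta-\eta})$ rectangles with sides at most $\epsilon h$ and $\epsilon h'$.

Let $r=\lceil6/\eta\rceil$. By Carathéodory's theorem, on each closed rectangle there is a positive measure with at most $r^2+1$ atoms whose moments of total degree below $r$ agree with those of $u$. Expand the kernel in its location by Taylor's formula in $L_1$. The replacement changes the mixture by at most $C_r\epsilon^r$ times the mass of the rectangle, so the total $L_1$ error is $O(h^2)$.

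Add $h^2$ times the standard bivariate normal density, and call the result $v$. Then $H^2(u,v)\lesssim h^2$, and $\log_+(u/v)\lesssim\log(e/h)+y^2$ wherever $u>0$. By (13), the set where $|y|\le R$ or $u\le v$ contributes $O(h^2\log^4(e/h))$ to $\mathcal D$. The rest contributes at most a constant times
$$\int_{|y|>R}\{\log(e/h)+y^2\}^2u,$$
which is of the same order by (a3). □

We now apply this on a partition graded toward the ends of an interval. The number of components in a piece depends only on its distance from the ends, measured in units of the finest scale. This is what avoids a logarithmic loss.

**Lemma A.2.** *For each $q_i$ in (a4) and each $\sigma\in(0,1]$, there is a positive combination $v$ of at most $C/\sigma$ normal densities, with diagonal covariances $\sigma^2I\le\Sigma_k\le I$, such that*
$$\mathcal D(q_if_0,v)\le C\sigma,\qquad \sum_k(1+|\mu_k|^2)\operatorname{tr}\Sigma_k^{-1}\le C\sigma^{-2}.$$
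*Here $C$ depends only on $L$ and $\beta$.*

*Proof.* As $\beta>1$, we can fix $\eta>0$ and $\xi\in(1/2,1)$ such that, with $b=1+1/\beta+\eta$,
$$\xi(b+2)<2. \tag{14}$$
In particular $\xi b<1$.

Let $d(x)=\operatorname{dist}(x,\mathbb R\setminus J_i)$ and $\chi(t)=\cos^2(\pi t/2)\mathbb 1\{|t|\le1\}$. Define
$$\chi_j(x)=\chi\big(\log_2(d(x)/\sigma)-j\big)\quad(j\ge1),\qquad \chi_0=\mathbb 1_{J_i}-\sum_{j\ge1}\chi_j,$$
with $\chi(-\infty)=0$. These functions form a partition of unity on $J_i$, and only indices with $2^j\sigma\le1$ occur. For $j\ge1$, $\sqrt{\chi_j}$ is Lipschitz on $\mathbb R$ with constant $O(1/(2^j\sigma))$.

The set $\{\chi_j>0\}$ has at most two connected components. Split $q_i\chi_j$ accordingly. Each piece is supported in a subinterval of $[0,1]$ of length
$$l_j=\min(1,2^{j+2}\sigma)\ge2^j\sigma .$$
Map that subinterval affinely onto $[0,1]$. The piece, multiplied by $f_0$, then satisfies the hypotheses of Lemma A.1 with an absolute constant $\Lambda$, except for the Lipschitz condition when $j=0$.

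Apply the lemma with $h_j=2^{-\xi j}$, noting that $h_0=1$. Undoing the map multiplies $\mathcal D$ by $l_j$. It leaves all standard deviations between $l_jh_j\ge2^{(1-\xi)j}\sigma$ and $1$. Let $v$ be the sum of the resulting combinations. It has at most $C\sum_{2^j\le1/\sigma}2^{\xi bj}\lesssim1/\sigma$ components. By subadditivity and $\xi>1/2$,
$$\mathcal D(q_if_0,v)\lesssim\sigma\sum_{j\ge0}(1+j)^42^{(1-2\xi)j}\lesssim\sigma .$$
Finally, by (14),
$$\sum_k(1+|\mu_k|^2)\operatorname{tr}\Sigma_k^{-1}\lesssim\sigma^{-2}\sum_{j\ge0}(1+j)^22^{\{\xi(b+2)-2\}j}\lesssim\sigma^{-2}.\qquad\square$$

*Proof of Proposition 3.1.*

*Step 1: an approximating mixture.* For each $i$ with $nc_i\ge1$, apply Lemma A.2 with $\sigma_i=(nc_i)^{-1/3}$ and multiply the result by $c_i$. Summing over these indices,
$$\sum c_i\sigma_i\lesssim n^{-1/3},\qquad \sum\sigma_i^{-2}\lesssim n^{2/3},\qquad \sum\sigma_i^{-1}\le\sum(nc_i)^{1/2}\lesssim n^{1/2}.$$
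The remaining coefficients have sum $c'\le n^{-1/3}\sum_ic_i^{2/3}$. Their contribution to $q$ is $c'$ times a function bounded by one. The case $h=1$ of Lemma A.1 handles it with one component and divergence $O(c')$.

We obtain a combination $v$ of $N\lesssim n^{1/2}$ normal densities, with parameters $\theta_k^*=(\mu_k^*,\Sigma_k^*)$, such that
$$\mathcal D(p_0,v)\lesssim n^{-1/3},\qquad \sum_k(1+|\mu_k^*|^2)\operatorname{tr}(\Sigma_k^*)^{-1}\lesssim n^{2/3},\qquad C^{-1}n^{-2/3}I\le\Sigma_k^*\le I. \tag{15}$$

Let $V=\int v$ and $p^*=v/V=\sum_{k\le N}w_k^*\phi_{\theta_k^*}$. Since $\log V\le V-1$, the $P_0$-mean of $\log(p_0/p^*)$ is at most $\mathcal D(p_0,v)$. Its variance equals that of $\log(p_0/v)$, which is at most $4\mathcal D(p_0,v)$ by (13). Chebyshev's inequality gives
$$P_0\big(R_n(p^*)\ge e^{-Cn^{2/3}}\big)\to1. \tag{16}$$

*Step 2: prior mass.* For $n\ge2$, let $U_k$ be the set of $(\mu,\Sigma)$ with
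$$|(\Sigma_k^*)^{-1/2}(\mu-\mu_k^*)|\le1/n,\qquad(1+1/n)\Sigma_k^*\le\Sigma\le(1+2/n)\Sigma_k^* .$$
For $\theta\in U_k$ we have $\phi_\theta\ge e^{-3/n}\phi_{\theta_k^*}$ everywhere. To check this, reduce affinely to $\theta_k^*=(0,I)$ and use
$$\tfrac12\log\det\Sigma\le2/n,\qquad \frac{|z-\mu|^2}{1+1/n}\le|z|^2+n|\mu|^2 .$$
Each $U_k$ has Lebesgue measure at least $n^{-C}$. By (b2) and (15),
$$\prod_{k\le N}G(U_k)\ge\exp(-CN\log n-Cn^{2/3}).$$

With $r_k=1-\sum_{l\le k}w_l$, the prior density of $(w_1,\dots,w_N)$ is $\alpha^Nr_N^{\alpha-1}/\prod_{k<N}r_k\ge\alpha^Nr_N^\alpha$. On the box
$$0\le w_k-(1-1/n)w_k^*\le1/(2nN),\qquad k\le N,$$
we have $r_N\ge1/(2n)$. The box therefore has probability at least $\{\alpha/(2nN)\}^N(2n)^{-\alpha}$.

Weights and atoms are independent, and $N\log n=o(n^{2/3})$. So, with prior probability at least $e^{-Cn^{2/3}}$, we have $p\ge(1-1/n)e^{-3/n}p^*$ everywhere. For these $p$, $R_n(p)\ge\frac14e^{-3}R_n(p^*)$. Together with (16), this proves the proposition. □

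*Proof of Proposition 2.1.* We use partition tests, as in Barron (1989). Let $\epsilon_n=n^{-1/12}\log n$. The expected $L_1$ error is at most $\|p-p_0\|_1+\|m-q\|_1\le2\|p-p_0\|_1$. It therefore suffices to show that $\mathcal S_n\cap\{\|p-p_0\|_1>\epsilon_n/2\}$ is negligible.

For $|z|\le1$ and $p$ in $\mathcal S_n$,
$$\|p(\cdot+z)-p\|_1\lesssim n^{1/3}|z|+1/n,\qquad \|p_0(\cdot+z)-p_0\|_1\lesssim|z|^{1/2}. \tag{17}$$
The first bound follows from $\|\phi_\theta(\cdot+z)-\phi_\theta\|_1\le(z^\top\Sigma^{-1}z)^{1/2}$. For the second, shifts in $x$ are controlled by (a1) and (a4). By (a2), a shift in $y$ costs at most $4Lh+|z|/h$, and we take $h=|z|^{1/2}$.

Divide $[0,1]\times[-\lceil L\log n\rceil,\lceil L\log n\rceil]$ into squares of side $1/\lceil n^{5/12}\rceil$. Treat the complement as one more cell; its $P_0$-mass is $O(1/n)$ by (a3). There are $O(n^{5/6}\log n)$ cells. By (17), averaging over the squares changes $p$ and $p_0$ by $O(n^{-1/12})$ in $L_1$. Hence, if $\|p-p_0\|_1>\epsilon_n/2$ and $n$ is large, some union $E$ of cells has $\int_E(p-p_0)\ge\epsilon_n/6$.

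Reject when the empirical frequency of some union of cells exceeds its $P_0$-mass by $\epsilon_n/12$. By Hoeffding's inequality, the level is at most
$$\exp(Cn^{5/6}\log n-n\epsilon_n^2/72)\to0 .$$
The acceptance probability under each $p$ above is at most $\exp(-n\epsilon_n^2/72)$. This verifies (3). □

## References

Barron, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.*, 17:107–124.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23:379–404.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2:1281–1299.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.*, 42:2058–2091.

De Blasi, P. and Walker, S. G. (2016). Posterior asymptotics in the supremum $L_1$ norm for conditional density estimation. Carlo Alberto Notebooks, No. 475.

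Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531.

Ghosal, S. and van der Vaart, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.*, 35:697–723.

Hannah, L. A., Blei, D. M., and Powell, W. B. (2011). Dirichlet process mixtures of generalized linear models. *J. Mach. Learn. Res.*, 12:1923–1953.

Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.*, 43:2259–2295.

Li, M., Neykov, M., and Balakrishnan, S. (2021). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, 15:3333–3370.

Müller, P., Erkanli, A., and West, M. (1996). Bayesian curve fitting using multivariate normal mixtures. *Biometrika*, 83:67–79.

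Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33:980–1012.

Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100:623–640.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.*, 34:1265–1269.

Wade, S., Dunson, D. B., Petrone, S., and Trippa, L. (2014). Improving prediction from Dirichlet process mixtures via enrichment. *J. Mach. Learn. Res.*, 15:1041–1071.

Wade, S., Inácio, V., and Petrone, S. (2023). Bayesian dependent mixture models: a predictive comparison and survey. arXiv:2307.16298.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362.

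Xiang, F. and Walker, S. G. (2013). Bayesian consistency for regression models under a supremum distance. *J. Statist. Plann. Inference*, 143:468–478.
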